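# Numerically Stable Assignments with Optimal Computation Time in Heterogeneous Coded Elastic Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heterogeneous coded elastic computing stores a $1/L$ fraction of a real data matrix on each of $N$ machines. It attains its optimal computation time by computing no surplus row products, so the master must solve a square linear system. We determine, up to the exponent and for $N\ge5L$, how well conditioned this system can be made using array codes. For every $\epsilon\in(0,1/2]$, we construct a Maximum Distance Separable (MDS) array code with the following property. Whenever the optimal load of every available machine is at most $1-\epsilon$, some assignment attains the optimal time exactly and has condition number at most $\epsilon^{-C}$, where $C$ is an absolute constant. For fixed $\epsilon$, the block size is polynomial in $L$ and $\log N$. A second code, with doubly exponential block size, gives the bound $L^C$ without any load restriction. For $N\ge5L$, a converse shows that a positive power of $\min\{L,1/\epsilon\}$ is necessary. These are existence results with large constants.

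## I. Introduction

Erasure codes allow a distributed matrix computation to finish without some of its machines [1]. Coded Elastic Computing (CEC), introduced by Yang *et al.* [2], applies this idea to machines that leave and rejoin a network. The data is encoded once with an MDS code, and only the computation assignment changes after an elastic event. Dau *et al.* [3] studied the cost of that change. Woolsey, Chen and Ji [4] found the optimal computation time for arbitrary machine speeds and an assignment that attains it. They extended this to unequal storage in [5].

These designs require the decoding matrices to be invertible. For real data, they must also be well conditioned. Real Vandermonde matrices have exponentially large condition numbers [6]. For recovery from any $L$ of $N$ machines, Fahim and Cadambe [7] obtained the bound $O(N^{2(N-L)})$. Ramamoorthy and Tang [8] obtained $O(N^{N-L+5.5})$ using array codes. Both bounds are useful when few machines are missing, but an elastic network may lose most of its machines.

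Better conditioning is available at a price. The convolutional codes of [9] use extra storage. Numerically erasure-robust frames [10] give a bounded condition number when the master collects a constant fraction of surplus results, which takes extra time.

In this paper, we show that neither price is necessary when no machine is close to full load. Many assignments attain the optimal load vector of [4], and we design the code so that one of them is always well conditioned. The condition number then depends only on the margin $\epsilon$ between the largest load and $1$. We also treat networks with no margin and prove a converse. For $N\ge5L$, the best possible condition number lies between two fixed powers of $\min\{L,1/\epsilon\}$, up to a constant factor.

The construction starts from random systems with a small kernel. The choice of rows makes these systems act as a linear circuit, and the circuit computes a correction that removes their own kernel. Several ingredients are borrowed.

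- The table lookup adapts the amortized branching programs of Potechin [11], a form of catalytic computation [12]. Related amortization appears in secret sharing [13].
- The basic gates are real versions of ramp schemes [14].
- Absent machines are detected by Berkowitz's pseudo-complements [15].
- The reduction of the block size uses small-bias sets [16].

*Notation Convention:* We write $[n]=\{1,\ldots,n\}$. Norms are Euclidean or spectral, and $A^+$ is the pseudoinverse of $A$. A square matrix is *$K$-stable* if it and its inverse have norm at most $K$. The letter $C$ denotes absolute constants, which may change between uses.

## II. Network Model and Problem Formulation

Let $N>L\ge2$. A code with *block size* $m$ consists of matrices $G_n\in\mathbb R^{m\times Lm}$ for $n\in[N]$. It is MDS if any $L$ of them stack to an invertible matrix. The $q$ rows of the data matrix $\mathbf X$ are divided into *stripes* of $Lm$ rows. Machine $n$ stores the product of $G_n$ with each stripe, for a total of $q/L$ coded rows. The model of [4] is the case $m=1$.

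In time step $t$, a set $\mathcal N_t$ of $N_t\ge L$ machines with speeds $s[n]>0$ computes $\mathbf X\mathbf w_t$. We call these machines and speeds a *network*. A *selection* $\mathcal B$ is a set of $Lm$ rows of the matrices $G_n$, and $G_{\mathcal B}$ is the square matrix they form. Let $\mu_{\mathcal B}[n]$ be the fraction of the rows of $G_n$ in $\mathcal B$. A selection may involve more than $L$ machines.

An *assignment* uses selections $\mathcal B_1,\ldots,\mathcal B_F$ of available rows on fractions $\theta_1,\ldots,\theta_F$ of the stripes. Its load vector and computation time are
$$
\mu=\sum_f\theta_f\mu_{\mathcal B_f},\qquad c(\mu)=\max_{n\in\mathcal N_t}\frac{\mu[n]}{s[n]}.
$$
As in [4], we assume that $q$ permits the required fractions. They can be taken rational when the speeds are rational.

Every assignment satisfies $0\le\mu[n]\le1$ and $\sum_n\mu[n]=L$. The minimum time $c^*$ under these constraints is attained by
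$$
\mu^*[n]=\min\{1,c^*s[n]\},\qquad n\in\mathcal N_t
$$
[4, Theorem 1]. The *margin* of the network is $1-\max_n\mu^*[n]$. With equal speeds, it is $1-L/N_t$.

The master recovers $\mathbf X\mathbf w_t$ from a block diagonal $q\times q$ system. The *condition number of the assignment* is that of this system,
$$
\kappa=\max_f\|G_{\mathcal B_f}\|\cdot\max_f\|G_{\mathcal B_f}^{-1}\|.
$$
Our goal is to fix the code before the network is known, and then attain $c^*$ with small $\kappa$.

## III. An Example

Let $N=4$, $L=2$ and $m=1$, with equal speeds. For a small $\eta>0$, take
$$
G_1=(1,0),\quad G_2=(1,\eta),\quad G_3=(0,1),\quad G_4=(\eta,1).
$$
When all machines are available, each optimal load is $1/2$. Using the pairs $\{1,2\}$ and $\{3,4\}$ on half of the stripes each gives $\kappa\ge2/\eta$. Using $\{1,3\}$ and $\{2,4\}$ takes the same time and gives $\kappa=(1+\eta)/(1-\eta)$. The choice among optimal assignments therefore matters.

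Now let machine $4$ be preempted. The loads become $2/3$, and the only optimal assignment uses each remaining pair on a third of the stripes. Two well conditioned pairs are available, yet the optimal loads force the use of $\{1,2\}$.

Thus one good selection per network is not enough. The optimal load vector must lie in the convex hull of the load vectors of good selections.

## IV. Optimal Condition Number

### A. Main Results

**Theorem 1.** *Let $0<\epsilon\le1/2$. There is an MDS code with block size at most $C_\epsilon(L\log N)^C$ such that every network with margin at least $\epsilon$ has an assignment with*
$$
c(\mu)=c^*,\qquad F\le N_t,\qquad\kappa\le\epsilon^{-C}.
$$
*Here $C_\epsilon$ depends only on $\epsilon$.*

**Theorem 2.** *There is an MDS code with block size at most $\exp(L^{CN})$ such that every network has an assignment with $c(\mu)=c^*$, $F\le N_t$ and $\kappa\le L^C$.*

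Theorem 2 is proved in Section V and Theorem 1 in Section VI. The following converse applies to every block size.

**Theorem 3.** *Let $N\ge5L$, $0\le\epsilon\le1/2$ and $\Lambda=\min\{L,1/\epsilon\}$. For every code, there is an equal-speed network with margin at least $\epsilon$ in which every assignment has $\kappa\ge(\Lambda/25)^{1/4}$.*

*Proof:* Let $d=\max\{1,\lceil\epsilon L/(1-\epsilon)\rceil\}$. Then $d\le L$ and $d\le3L/\Lambda$. Every equal-speed network of $L+d$ machines has margin at least $\epsilon$. Suppose each of them contains a selection with condition number at most $\kappa$.

Fix one such network $\mathcal A$ and its selection $\mathcal B_0$, and scale the code so that $\|G_{\mathcal B_0}\|=1$. Choose $J=\lfloor(L+d)/(3d)\rfloor$ disjoint sets $\mathcal A_j\subseteq\mathcal A$ of size $3d$. Choose also a set $\mathcal T$ of $3d$ machines outside $\mathcal A$. Let $g_i$ range over the nonzero rows of $\mathcal T$, normalized to unit length.

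The rows of $\mathcal A\setminus\mathcal A_j$ have a common kernel $\mathcal V_j$ of dimension at least $2dm$. Consider the selection of the network $(\mathcal A\setminus\mathcal A_j)\cup\mathcal T$. None of its rows is longer than its norm, so
$$
\sum_i\langle g_i,v\rangle^2\ge\kappa^{-2}\|v\|^2\ge\kappa^{-2}\|G_{\mathcal B_0}v\|^2,\qquad v\in\mathcal V_j.
$$
The spaces $G_{\mathcal B_0}\mathcal V_j$ have disjoint supports, and $\|G_{\mathcal B_0}^{-T}g_i\|\le\kappa$. Sum the inequality over orthonormal bases of these spaces. Bessel's inequality gives $2dmJ\kappa^{-2}\le3dm\kappa^2$. Since $\kappa\ge1$,
$$
\Lambda/9\le L/(3d)\le J+1\le\tfrac52\kappa^4.\qquad\blacksquare
$$

### B. A Relaxed Assignment Problem

We replace load vectors by finitely many cases. For integers $1\le a\le b\le N$, a *scenario* is a pair $\mathcal I\subseteq\mathcal J\subseteq[N]$ with $|\mathcal I|=a$ and $|\mathcal J|=b$. There are at most $e^h$ scenarios, where
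$$
h=\lceil2b\ln N\rceil\ge b.
$$
A *stored matrix* has the same number of rows on every machine and any number of columns. That number of rows is its block size. A set of its rows *fits* a scenario with *leak* $\delta$ if it uses only machines in $\mathcal J$ and contains at least a fraction $1-\delta$ of the rows of each machine in $\mathcal I$.

**Claim 1.** *Suppose that $(1-\delta)a\ge(1-\epsilon)b$ and that a selection fitting with leak $\delta$ is given for every scenario. Then the convex hull of their load vectors contains every $\mu\in[0,1-\epsilon]^N$ with sum $L$.*

*Proof:* Given $g\in\mathbb R^N$, order the machines by decreasing $g[n]$. Let $\mathcal B$ be the selection for the scenario formed by the first $a$ and the first $b$ machines. The total load of $\mathcal B$ on the first $j$ machines is

- at least $(1-\delta)j\ge(1-\epsilon)j$ if $j\le a$;
- at least $(1-\delta)a\ge(1-\epsilon)j$ if $a<j<b$;
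- equal to $L$ if $j\ge b$.

In each case it is at least the corresponding sum of $\mu$. The totals agree, so summation by parts gives $\langle g,\mu_{\mathcal B}\rangle\ge\langle g,\mu\rangle$. Hence no hyperplane separates $\mu$ from the convex hull. $\blacksquare$

## V. Stable Computation Assignment with Large Blocks

We use the following Gaussian estimate [17, Theorem II.13]. Let $n_1\ge n_2$. Except with probability $2e^{-\tau^2/2}$, the singular values of an $n_1\times n_2$ standard Gaussian matrix lie in
$$
[\sqrt{n_1}-\sqrt{n_2}-\tau,\ \sqrt{n_1}+\sqrt{n_2}+\tau].\tag{1}
$$

### A. Linear Gates

A *gate* of width $w$ describes equations $Av=Ey$ with input $y\in\mathbb R^w$, unknown $v\in\mathbb R^u$ and output $Dv\in\mathbb R^w$. The matrix $[A\ E]$ is a stored matrix. For each scenario $x$, the gate specifies exactly $u$ rows that fit $x$ without leak. The resulting submatrices must satisfy
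$$
\operatorname{range}E_x\subseteq\operatorname{range}A_x,\qquad\ker A_x\subseteq\ker D.\tag{2}
$$
Thus the selected equations are solvable for every input, and they determine the output $T_xy$, where $T_x=DA_x^+E_x$. We call $T_x$ the *transfer matrix* and require $\|T_x\|\le1$.

The *defect* in scenario $x$ is $\dim\ker A_x$. The gate is *$K$-bounded* if $A_x$, $A_x^+$, $E_x$ and $D$ always have norm at most $K$. We take $K\ge5$ in this section.

Direct sums of gates are gates. For fixed contractions $W$ and $W'$, we may also *frame* a gate by replacing $(E,D)$ with $(EW,W'D)$. This changes $T_x$ to $W'T_xW$ and leaves $A$ unchanged.

**Claim 2.** *The series connection of $t$ $K$-bounded gates of equal width is a $2tK^4$-bounded gate. Its transfer matrix is the product of theirs. The kernel and range of its matrix $A_x$ are the direct sums of theirs.*

*Proof:* Omit $x$. The equations are $A^1v_1=E^1y$ and $A^jv_j-E^jD^{j-1}v_{j-1}=0$ for $j\ge2$, and the output is $D^tv_t$. Forward substitution and (2) give the kernel, the range and the transfer matrix. The new system matrix has norm at most $K+K^2$.

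For a right-hand side $e=(e_j)$ in the range, take $v_j=(A^j)^+(e_j+E^jz_{j-1})$, where $z_0=0$ and
$$
z_j=D^jv_j=T^jz_{j-1}+D^j(A^j)^+e_j.
$$
Then $\|z_j\|\le K^2\sqrt t\,\|e\|$, so $\|v\|\le(K+tK^4)\|e\|$. $\blacksquare$

The next claim removes the defect of a gate by feeding its output back into its own equations.

**Claim 3.** *Consider a $K$-bounded gate, a matrix $V\in\mathbb R^{w\times u}$, and a matrix $B$ of the same shape as $E$, with $\|V\|,\|B_x\|\le K$. Let $P_x$ be the orthogonal projection onto $\ker A_x^T$. Suppose that, in every scenario,*
$$
\|P_xB_xT_xVv\|\ge\|v\|/K\quad\text{for all }v\in\ker A_x.\tag{3}
$$
*Set $\alpha=1/(16K^6)$ and $G=A-\alpha EV+\alpha BD$. Then every $G_x$ is $K^C$-stable.*

*Proof:* Omit $x$. Clearly $\|G\|\le2K$. Let
$$
W_1=I+\alpha BDA^+,\qquad W_2=I-\alpha A^+EV.
$$
By (2), $AA^+E=E$ and $DA^+A=D$. Expanding the product gives
$$
G=W_1AW_2+\alpha^2BTV=W_1(A+\alpha^2H)W_2,
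$$
where $H=W_1^{-1}BTVW_2^{-1}$. Since $\|W_i-I\|\le1/(16K^3)$, we have $\|H-BTV\|\le1/(2K)$ and $\|H\|\le2K^2$.

Let $e=(A+\alpha^2H)v$, and write $v=v_0+v_1$ with $v_0\in\ker A$ and $v_1\perp\ker A$. Applying $P$ and (3) gives
$$
\|v_0\|\le2K\alpha^{-2}\|e\|+4K^3\|v_1\|.
$$
Also, $\|v_1\|\le K\|Av\|\le K\|e\|+2\alpha^2K^3\|v\|$. Therefore
$$
\|v\|\le(2K\alpha^{-2}+5K^4)\|e\|+10\alpha^2K^6\|v\|.
$$
The last coefficient is below $1/2$, and $G$ is square. $\blacksquare$

### B. Computing the Correction

Condition (3) asks for a transfer matrix adapted to each scenario. We obtain it from one fixed family. For $x\in\mathbb F_2^\ell$ and $w$ divisible by $2^\ell$, let
$$
O_x=\bigoplus_{\xi\in\mathbb F_2^\ell}(-1)^{\xi\cdot x}I_{w/2^\ell}.
$$

**Claim 4.** *Let $U_x$, $x\in\mathbb F_2^\ell$, be any orthogonal $w\times w$ matrices. There are an integer $R\le\exp(Cw^22^\ell)$ and orthogonal matrices $W_0,\ldots,W_4$ such that, with $\bar O_x=O_x\otimes I_R$,*
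$$
\|W_4\bar O_xW_3\bar O_xW_2\bar O_xW_1\bar O_xW_0-U_x\otimes I_R\|\le1/100\quad\text{for all }x.
$$

*Proof:* We first partition the orthogonal group into at most $e^{Cw^2}$ parts of equal Haar measure and diameter at most $1/200$, by a standard argument (cf. [18]).

Take a maximal $\eta$-separated set with $\eta=1/1200$. By invariance and the volume bound in dimension $w^2$, each Voronoi region has measure at least $1/Q$ for some even $Q\le e^{Cw^2}$. In each of the two components of the group, the graph joining centers at distance at most $2\eta$ is connected. Process a spanning tree from its leaves. Each region gives its parent a piece of its original territory, of measure below $1/Q$, so that what it holds has measure a multiple of $1/Q$. The root then also holds such a multiple, because the component has measure $1/2$. Each holding lies within $3\eta$ of its center. Cut the holdings into parts of measure $1/Q$.

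Let $\Gamma$ contain one point from each part. After left multiplication by $U_x$, any $j$ parts meet at least $j$ parts. Hall's theorem gives a permutation $\pi_x$ of $\Gamma$ with $\|\pi_x(Y)-U_xY\|\le1/100$ for all $Y\in\Gamma$.

Index $R$ copies of $\mathbb R^w$ by the pairs $(c,g)$, where $c\in\mathbb F_2^\ell$ and $g:\mathbb F_2^\ell\to\Gamma$ is any table. Let $S_x$ permute the copies by $(c,g)\mapsto(c+x,g(\cdot+x))$. This action is free, so $x\mapsto S_x$ is a multiple of the regular representation of $\mathbb F_2^\ell$. So is $x\mapsto\bar O_x$. Hence one orthogonal change of basis turns every $\bar O_x$ into $S_x$.

Let $M=\bigoplus_{(c,g)}g(0)$, so that $S_xMS_x=\bigoplus g(x)$. Let $\Pi$ permute the copies by replacing $g$ with the table $x'\mapsto\pi_{x'}(g(x'))$. Neither $M$ nor $\Pi$ depends on $x$, and
$$
\Pi^TS_xMS_x\Pi S_xM^TS_x=\bigoplus_{(c,g)}\pi_x(g(x))\,g(x)^T.
$$
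Every block is within $1/100$ of $U_x$. $\blacksquare$

**Claim 5.** *Label the scenarios by distinct $x\in\mathbb F_2^\ell$. Suppose a $K$-bounded gate of block size $m$ has $u\le Kw$ and $\|T_x-O_x\|\le1/100$. Suppose also that $h$ and all its defects are at most $w/400$. Then there is a stored matrix of block size at most $m\exp(Cw^22^\ell)$ in which every scenario is fitted without leak by a $K^C$-stable set of rows.*

*Proof:* Take the direct sum of four copies of $A$. Its selected matrix has a kernel $\mathcal K_x$ and a left kernel $\mathcal L_x$ of the same dimension, at most $w/100$.

Choose $V^0\in\mathbb R^{w\times4u}$ and a matrix $B^0$ with $w$ columns and one row for each stored row. Give them independent Gaussian entries of variance $1/w$. Apply (1) with $\tau=0.4\sqrt w$ and a union bound. For some choice, $V^0$ and all $B_x^0$ have norm at most $2+2\sqrt K$, and both $V^0|_{\mathcal K_x}$ and $(B_x^0)^T|_{\mathcal L_x}$ have all singular values at least $1/2$.

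Choose an orthogonal $U_x$ that maps $V^0\mathcal K_x$ onto $(B_x^0)^T\mathcal L_x$. Put $U_x=I$ for unused labels, and apply Claim 4. Connect four gates in series, each a direct sum of $R$ copies of the given gate, framed by the matrices $W_i$. The resulting transfer matrix $\bar T_x$ is within $1/20$ of $U_x\otimes I_R$. By Claim 2, the kernel and left kernel are exactly $\mathcal K_x\otimes\mathbb R^R$ and $\mathcal L_x\otimes\mathbb R^R$. In particular, the choice of the $U_x$ has not changed the subspaces they must connect.

Set $V=V^0\otimes I_R$ and $B=B^0\otimes I_R$. For $v$ in the kernel, there is $e$ in the left kernel with $B_x^Te=(U_x\otimes I_R)Vv$ and $\|e\|\le2\|Vv\|$. Then
$$
\langle e,B_x\bar T_xVv\rangle\ge0.95\|Vv\|^2.
$$
Thus $\|P_xB_x\bar T_xVv\|\ge\|v\|/5$, and Claim 3 applies. $\blacksquare$

### C. Gates Controlled by the Assignment

Let $a<b$, and let $m_0$ and $r$ be positive integers with $2r<(b-a)m_0$ and $r^2\ge100bm_0h$. There is a stored matrix $Z$ of block size $m_0$, acting on
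$$
(z,\rho)\in\mathbb R^{(b-a)m_0-2r}\times\mathbb R^{am_0+r},
$$
with the following properties, where $\sigma=r/(4bm_0)$.

- **(Z1)** The rows of any $b$ machines have full column rank, with singular values in $[\sigma,3]$.
- **(Z2)** The rows of any $a$ machines, restricted to the $\rho$ columns, have full row rank, with singular values at least $\sigma$.

To obtain $Z$, take Gaussian entries of variance $1/(bm_0)$, and apply (1) with $\tau=r/(4\sqrt{bm_0})$ and a union bound.

**Claim 6.** *Let $0<\gamma\le1/2$ and $b-a\ge\gamma b$. There is a stored matrix of block size at most $\exp(\exp(O_\gamma(h)))$ in which every scenario is fitted without leak by a $\gamma^{-C}$-stable set of rows.*

*Proof:* Take $m_0=500\lceil Ch/\gamma^2\rceil$ and $r=(b-a)m_0/500$. Consider the unknown $(z,\rho_+,\rho_-)$, the output $z$, and the two groups of equations
$$
Z(z-y,\rho_+)=0,\qquad Z(z+y,\rho_-)=0.
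$$
Select the rows of $\mathcal J$ in one group and the rows of $\mathcal I$ in the other. This gives $(a+b)m_0$ rows, which is the number of unknowns.

By (Z1), the group selected on $\mathcal J$ forces $z=y$ or $z=-y$, according to our choice, and forces its own $\rho$ to vanish. By (Z2), the other group can always be solved for its own $\rho$, leaving a kernel of dimension $r$. Solving in this order also bounds the pseudoinverse by $C\gamma^{-2}$.

We thus have a $\gamma^{-C}$-bounded gate of width $498r$ and defect $r$. Its transfer matrix is $I$ or $-I$, chosen freely in each scenario. Label the scenarios with $\ell=O(h)$ bits. Take one copy of the gate for each $\xi\in\mathbb F_2^\ell$, and choose the sign $(-1)^{\xi\cdot x}$ in that copy. The direct sum satisfies the hypotheses of Claim 5. $\blacksquare$

### D. Networks with No Margin

*Proof of Theorem 2:* We use $a=b=L$. A scenario is now an $L$-set $\mathcal S$, labeled by its indicator $x\in\mathbb F_2^N$. There is no choice of rows, so the signs must be computed from $\mathcal S$ itself.

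Let $M=C_0L^2$ for a large integer constant $C_0$. Take the matrix $Z$ of Section V-C for the pair $(L-1,L)$, with $r=m_0/M^2$. A value $m_0\le L^Ch$ suffices.

For $\Xi\subseteq[N]$, define a gate with output $z$ as follows. Machines outside $\Xi$ store their rows of $Z(z-y,\rho)=0$. Machines in $\Xi$ store $z+y=0$ together with $2r$ zero rows. Add $r$ unused unknowns, so that the selected system is square.

Let $k=|\mathcal S\cap\Xi|$. If $k=0$, then (Z1) gives $z=y$ and defect $r$. If $k\ge1$, then $z=-y$, and (Z2) lets us solve the remaining equations for $\rho$. The defect is then $(k-1)m_0+2r$. In both cases the gate is $L^C$-bounded.

For a map $\pi:[N]\to[2M]$, connect in series the gates for $\Xi=\pi^{-1}(1),\ldots,\pi^{-1}(M)$. Let $\xi$ be the indicator of $\pi^{-1}([M])$. The transfer matrix is always $\pm I$, and it equals $(-1)^{\xi\cdot x}I$ when $\pi$ is injective on $\mathcal S$. The defect is at most $2rM$ plus $m_0$ times the number of pairs in $\mathcal S$ on which $\pi$ agrees.

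Fix $\xi$, and take the direct sum over all $M^N$ maps that give this $\xi$. Let $w_0$ be its width. Two machines collide under at most a fraction $1/M$ of these maps. Hence, for each $\mathcal S$, both the defect and the number of coordinates with the wrong sign are $O(w_0/C_0)$.

Let $W$ be an orthonormal basis of the column space of a $w_0\times\lfloor w_0/1000\rfloor$ Gaussian matrix. For large $C_0$, (1) and a union bound give a choice such that, for every $\mathcal S$, the rows of $W$ at the wrong coordinates have squared norm at most $1/200$. Framing by $W$ and $W^T$ gives a transfer matrix within $1/100$ of $(-1)^{\xi\cdot x}I$.

For large $C_0$, the direct sum over $\xi$ satisfies the hypotheses of Claim 5 with $K=L^C$ and $w\le L^{CN}$. We obtain a code of block size at most $\exp(L^{CN})$ in which the rows of any $L$ machines are $L^C$-stable. Finally, Algorithm 1 of [4] writes $\mu^*$ as a convex combination of at most $N_t$ indicators of $L$-sets. $\blacksquare$

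## VI. Stable Computation Assignment with Polynomial Blocks

We now use the construction of Claim 6 only on small random groups of machines. In any scenario, a few groups fail. The remaining groups are arranged to recover their unknowns.

### A. Switches

An $(N,a,b)$ *switch* with bound $K$ and leak $\delta$ is a stored matrix acting on a *port* $z$ and an *internal vector* $\rho$, with $\dim\rho\le K\dim z$. Every scenario must be fitted with leak $\delta$ by two sets of rows.

- The *on* rows form a $K$-stable matrix.
- The *off* rows have norm at most $K$, and their $\rho$ columns form a $K$-stable matrix.

If the selected rows map $(z,\rho)$ to a vector of norm $e$, then
$$
\|(z,\rho)\|\le Ke\ \ \text{(on)},\qquad\|\rho\|\le Ke+K^2\|z\|\ \ \text{(off)}.\tag{4}
$$

**Claim 7.** *If $0<\gamma\le1/2$ and $b-a\ge\max\{2,\gamma b\}$, there is a switch with bound $\gamma^{-C}$, no leak, and block size at most $\exp(\exp(O_\gamma(h)))$.*

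*Proof:* Add a set $\mathcal V$ of $\nu=\lfloor(b-a)/2\rfloor$ auxiliary machines, and apply Claim 6 to $(N+\nu,a+\nu,b)$. Let $m$ be the block size. The $\nu m$ rows of $\mathcal V$ are independent. Choose orthonormal coordinates $(z,\rho)$ in which their kernel is $\{z=0\}$. Then $\dim z=\nu m\ge\gamma bm/3$ and $\dim\rho\le bm$.

For the on rows, enlarge $\mathcal I$ inside $\mathcal J$ to size $a+\nu$. For the off rows, use a scenario formed by $\mathcal I\cup\mathcal V$ and a $b$-set inside $\mathcal J\cup\mathcal V$, and discard the rows of $\mathcal V$. The discarded rows vanish when $z=0$, so the remaining $\rho$ columns are stable. $\blacksquare$

### B. Reducing the Block Size

**Claim 8.** *Let $0<\gamma,\delta\le1/2$, let $K\ge2$ be an integer, and let $b-a\ge\max\{2,\gamma b\}$. There are parameters $(N',a',b')$ with*
$$
b'-a'\ge\max\{2,\gamma b'/4\},\qquad h'=\lceil2b'\ln N'\rceil=O(\log^2h),
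$$
*for which the following holds. An $(N',a',b')$ switch with bound $K$, leak $\delta'<1$ and block size $m'$ yields an $(N,a,b)$ switch with bound $K^C$, leak $\delta'+\delta$ and block size $O(h^6m'^2)$. The implied constants depend only on $\gamma$, $\delta$ and $K$.*

*Proof:*

*1) Parameters.* Let $k$ be a power of two with $8K\le k<16K$. Let $\alpha=K^{-C_1}$, where $C_1$ is a large absolute constant. Let $p=2^d=\Theta(h^5)$, with a sufficiently large implied constant.

For $\Omega\subseteq\mathbb F_2^d$ of size $p/k$, define
$$
H_{\omega,i}=(-1)^{\omega\cdot i}/\sqrt{|\Omega|},\qquad\omega\in\Omega,\ i\in\mathbb F_2^d.
$$
Then $HH^T=kI$, and the columns of $H$ are unit vectors. By Hoeffding's inequality for a random subset, we can choose $\Omega$ so that distinct columns have inner products of magnitude at most $\beta=C\sqrt{kd/p}$.

Let $g=\lceil C\gamma^{-2}\ln p\rceil$ and $N'=80pb^2$. If $b<2g$, set $Q=1$ and $(a',b')=(a,b)$. Otherwise, set
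$$
Q=\lfloor b/g\rfloor,\qquad a'=\left\lceil\frac{a+\gamma b/4}{Q}\right\rceil,\qquad b'=\left\lfloor\frac{b-\gamma b/4}{Q}\right\rfloor.
$$
In the second case $g\le b/Q\le2g$. In both cases the stated conditions on $(N',a',b')$ hold.

We may assume that the internal dimension of the given switch is exactly $K$ times its port dimension. Indeed, suppose these dimensions are $u$ and $w$. Take $Kw$ copies, keep the ports of $u$ copies, and fix the other copies to be off with zero port. This raises the block size to at most $Kb'm'^2$. We call a vector of the resulting port dimension a *unit*. The matrix $H$ acts on lists of units in the natural way.

*2) Cells.* We use $n$ copies of the given switch, called *cells*, where $4p\le n\le5p$ and $Q$ divides $n$. Arrange them in $n/Q$ rounds of $Q$ cells. In each round, every machine independently chooses a uniform cell and a uniform label in $[N']$. It stores the rows of that label in that cell.

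A cell is *good* for $(\mathcal I,\mathcal J)$ if it has at most $a'$ machines of $\mathcal I$, at least $b'$ machines of $\mathcal J$, and distinct labels on its machines of $\mathcal J$. In a good cell, enlarge the first label set and shrink the second to obtain a scenario of the small switch. The cell can then be turned on or off.

By the Chernoff bound, a round contains a bad cell with probability at most
$$
2Qe^{-\gamma^2g/C}+b^2/N'\le1/(40p).
$$
The probability of $h$ or more such rounds is therefore at most $8^{-h}$. Fix a placement for which this happens in no scenario. Then every scenario has at most $hQ\le h^2$ bad cells.

*3) Connections.* Divide the cells into modules of three types. Each cell has its own $K$ internal units.

- There are $n-3p$ *data modules*. Each has a unit $z_i$ and one cell with port $z_i$.
- There are $p$ *wires*, indexed by $(t,\omega)\in[k]\times\Omega$. Each has a unit $u_{t,\omega}$ and two cells, with ports $u_{t,\omega}-y_{t,\omega}$ and $u_{t,\omega}+y_{t,\omega}$.
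- There are $p$ *readers*, indexed by $j\in\mathbb F_2^d$. Each has one cell, with port $\alpha\sum_t(H^Tu_t)_j$.

The vector $v$ of all unknowns has at most $3p+5Kp\le kp$ units. Place them at distinct positions $(t,i)\in[k]\times\mathbb F_2^d$, and put zero at the unused positions. Let $v_t$ be the list at the positions $(t,\cdot)$, and define the wire inputs by
$$
y_t=\alpha Hv_t.
$$
Every stored row is now a fixed linear function of $v$. The data units form the port of the new switch, and all other units form its internal vector. The ratio of their dimensions is at most $k$, and the block size is $O(h^6m'^2)$.

*4) Choice of rows.* Fix a scenario. Call a module *failed* if it has a bad cell, and select no rows from failed modules. Turn the other data modules on or off, according to the state required of the new switch. In the off state we examine only the internal columns, so we set the data units to zero and omit them from $v$.

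Call the units of $v$ that belong to failed modules *lost*. There are at most $f=3Kh^2$ of them. Choose shifts $c_1,\ldots,c_k\in\mathbb F_2^d$ such that the readers $i+c_t$, over all lost positions $(t,i)$, are distinct and have not failed. Uniform shifts violate this with probability at most $(f^2+fh^2)/p<1$.

Turn these readers on and the other working readers off. In each working wire, turn on the cell with port $u_{t,\omega}-(-1)^{\omega\cdot c_t}y_{t,\omega}$, and turn off the other cell.

Each working module now supplies as many equations as it has unknowns, except that a reader that is on supplies one extra unit of equations. There is one such reader for each lost unit, so the system is square.

The selected rows, with all columns included, have norm at most $K^C$, because the ports are linear functions of the unknowns of norm $O(k)$. Each machine loses at most $2h^2$ of its at least $4p/h$ cells to failed modules. Hence the leak is at most $\delta'+\delta$.

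*5) Stability.* Let $e$ be the norm of the image of $v$ under the selected rows. Write $v=v^{\rm lost}+v^{\rm rest}$. We have $\|y\|\le\alpha\sqrt k\|v\|$, and the reader ports have total norm at most $\alpha k\|v\|$. Apply (4) first to the cells that are on and then to those that are off. This gives
$$
\|v^{\rm rest}\|\le K^C(e+\alpha\|v\|),\tag{5}
$$
where $C$ does not depend on $C_1$.

Let $\Delta_t=\operatorname{diag}((-1)^{\omega\cdot c_t})$. The wire equations give
$$
u_t=\alpha\Delta_tHv_t+\eta_t+\zeta_t.
$$
Here $\|\eta\|\le Ke$, while $\zeta$ is supported on failed wires and $\|\zeta\|\le2\|v\|$.

Restrict $\sum_tH^Tu_t$ to the readers that are on. By (4), this vector has norm at most $Ke/\alpha$. It has four contributions.

- The lost units contribute $\alpha v^{\rm lost}$, up to an error of norm $\alpha f\beta\|v^{\rm lost}\|$. Indeed, $(H^T\Delta_tH)_{j,i}$ is $1$ when $j=i+c_t$ and has magnitude at most $\beta$ otherwise.
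- The other units contribute at most $\alpha k^{3/2}\|v^{\rm rest}\|$.
- The vector $\eta$ contributes at most $kKe$.
- The vector $\zeta$ contributes at most $2f\sqrt{k/p}\,\|v\|$. It passes through a matrix with at most $f$ rows and columns, whose entries have magnitude $\sqrt{k/p}$.

Our choice of $p$ gives $f\beta\le1/2$. Combining these bounds with (5), we get
$$
\|v\|\le K^C\alpha^{-2}e+\left(K^C\alpha+4f\alpha^{-1}\sqrt{k/p}\right)\|v\|,
$$
again with $C$ independent of $C_1$. Choose $C_1$, and then the implied constant in $p$, so that the last coefficient is at most $1/2$. Then $\|v\|\le K^Ce$, as required in both states. $\blacksquare$

### C. Proof of Theorem 1

Apply Claim 8 three times, using Claim 7 for the innermost switch. The bound in Claim 7 does not depend on $(N,a,b)$, so the bounds at all levels can be fixed before the parameters are chosen.

Each application replaces $h$ by $O(\log^2h)$. For large $h$, the innermost value is $O((\log\log\log h)^2)$, and the innermost block size is $h^{o(1)}$. Thus, whenever $b-a\ge\max\{2,\gamma b\}$ and $\delta>0$, there is a switch with
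$$
\text{bound }\gamma^{-C},\qquad\text{leak }\delta,\qquad\text{block size }O_{\gamma,\delta}(h^C).\tag{6}
$$

We may assume $N\ge L/(1-\epsilon)$, since otherwise no network has margin $\epsilon$ and any scalar MDS code will do. Suppose first that $\epsilon L\ge12$. Set $d=\lfloor\epsilon L/6\rfloor$, $\gamma=\epsilon/14$ and $\delta=\epsilon/13$.

Apply (6) to $(a,b)=(L-d,L)$ and to $(a,b)=(L+d,L+2d)$, and use only the on states. Let the block sizes be $m_1,m_2$ and the numbers of columns be $D_1,D_2$. Counting the rows that fit a scenario gives
$$
D_1\le Lm_1,\qquad Lm_2\le(1-\delta)(L+d)m_2\le D_2\le2Lm_2.
$$
If $D_i=Lm_i$ for some $i$, use that matrix alone. Otherwise, take the direct sum of $D_2-Lm_2$ copies of the first matrix and $Lm_1-D_1$ copies of the second. In either case, the block size is some $m\le2Lm_1m_2$, and there are exactly $Lm$ columns.

In this code, every scenario for $(a,b)=(L-d,L+2d)$ is fitted with leak $\delta$ by an $\epsilon^{-C}$-stable selection. To see this, shrink $\mathcal J$ for the first matrix and enlarge $\mathcal I$ for the second. Moreover,
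$$
(1-\delta)(L-d)\ge(1-\epsilon)(L+2d).
$$
By Claim 1, every $\mu^*$ with margin at least $\epsilon$ is a convex combination of the load vectors of these selections.

If $\epsilon L<12$, split each machine into $\nu=\lceil12/\epsilon\rceil$ virtual machines with the same load. Apply the construction to $(\nu N,\nu L)$ and merge the virtual machines. The same conclusion follows, with the block size multiplied by $\nu$.

A selection with positive weight uses no preempted machine, because such a machine has load zero. The load vectors in use therefore lie in an affine space of dimension $N_t-1$. By Carathéodory's theorem, $N_t$ of them suffice.

Finally, the MDS codes are the complement of finitely many proper algebraic sets. A sufficiently small perturbation therefore makes the code MDS and at most doubles the stability bounds of the finitely many selections used. $\blacksquare$

**Remark 1.** The code of Theorem 1 depends on $N$, $L$ and $\epsilon$, but not on the speeds. Being MDS, it also attains $c^*$ in networks with a smaller margin. Theorem 1 gives no bound on $\kappa$ for those networks.

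## VII. Conclusion

With array codes, heterogeneous CEC can keep exactly the storage and computation time of [4] while its condition number depends only on the load margin. For a fixed positive margin, a block size polynomial in $L$ and $\log N$ suffices. For $N\ge5L$ and unrestricted block size, the best worst-case condition number at margin $\epsilon\in[0,1/2]$ lies between $(\Lambda/25)^{1/4}$ and $\Lambda^C$, where $\Lambda=\min\{L,1/\epsilon\}$.

The constants are far too large for direct use, and we have not given an efficient assignment algorithm. It remains open to find the exact exponent, and to decide whether scalar codes can have a bounded condition number at a fixed margin.
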